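# Probably Approximately Correct Learning with Gowers-Uniform Input Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karandikar and Vidyasagar proved that a subadditive algorithm which is PAC with i.i.d. inputs remains PAC with uniformly β-mixing inputs. Here their hypothesis is replaced by one that is necessary and sufficient. Call the inputs *nonsingular* if, apart from a small probability, the present has a bounded density given the remote past. This covers β-mixing inputs, all finite-valued inputs, and arbitrary signals observed in independent noise with a density. For such inputs it is shown that subadditive error bounds carry over from the i.i.d. case *if and only if* the Gowers norms of all orders of the centred indicator sequences tend to zero. Hence uniform α-mixing is enough, and for a single process weak mixing is enough, so that correlations need not decay. For permutation-invariant bounds, the exact condition is the law of large numbers. A criterion for arbitrary stationary inputs is also given.

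## 1 Introduction

Most guarantees in probably approximately correct (PAC) learning are proved for independent, identically distributed (i.i.d.) inputs. The inputs produced by a dynamical system are dependent, and one would like to know when an existing guarantee survives with the algorithm left unchanged.

Karandikar and Vidyasagar [13, Theorem 2] gave a general answer, building on work of Nobel and Dembo [16] and Yu [20] on empirical means. Suppose the error of the algorithm is bounded by a statistic that vanishes asymptotically for i.i.d. inputs and is *subadditive* when the sample is cut into arithmetic progressions. Then the algorithm is PAC for every uniformly β-mixing family of inputs. Some such hypothesis is needed, since ergodicity alone does not preserve uniform convergence of empirical means [2].

The β-mixing assumption makes two demands. The remote past must not confine the present to a very small set, and the remote past must eventually be forgotten. Noise usually takes care of the first demand. The second excludes many processes with long memory or a deterministic component. Our purpose is to determine exactly how much of it is needed. The results are as follows.

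1. For arbitrary stationary inputs, subadditive bounds carry over if and only if the sample can be cut, possibly after looking at it, into long progressions whose law is nearly i.i.d. (Theorem 1).
2. The main result treats inputs that meet the first demand. For these, subadditive bounds carry over if and only if the inputs are Gowers-uniform of every order (Theorem 2). This condition involves only averaged moments of one indicator function at a time. It follows from uniform α-mixing and, for a single process, from weak mixing.
3. For permutation-invariant bounds, such as the one governing consistent algorithms, uniformity of order one is necessary and sufficient (Theorem 3).
4. Examples show that the new condition is strictly weaker than β-mixing, that no finite number of orders suffices, and that the first demand cannot be dropped from Theorem 2.

Earlier results, and the origin of the techniques used, are discussed in Section 5.

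## 2 Preliminaries

Write $[m]=\{1,\dots,m\}$, $\operatorname{avg}$ for a uniform average, and $\mu(g)=\int g\,d\mu$. For probability measures, $\|\mu-\nu\|=\sup_C|\mu(C)-\nu(C)|$.

### 2.1 The Learning Problem and Subadditive Bounds

Let $X$ be a measurable space and $\tilde{\mathcal P}$ a family of stationary laws for a process $\{\mathcal X_t\}_{t\in\mathbb Z}$ in $X$. For $\tilde P\in\tilde{\mathcal P}$, we denote the one-dimensional marginal by $P$ and the expectation by $E$. The word "uniformly" refers to $\tilde P\in\tilde{\mathcal P}$.

Let $\mathcal F$ be a family of measurable functions from $X$ to $[0,1]$. An algorithm receives $(\mathcal X_t,f(\mathcal X_t))_{t\in[m]}$, for an unknown $f\in\mathcal F$, and returns $h_m\in\mathcal F$. Its error is $d_P(f,h_m)=P(|f-h_m|)$. It is **PAC** if, for every $\epsilon>0$,

$$\bar r(m,\epsilon):=\sup_{\tilde P}\sup_f\tilde P\{d_P(f,h_m)>\epsilon\}\to0 .$$

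**Definition 1** ([13]). A family $\xi$ of measurable maps $\xi_m:X^m\to[0,1]$ is **subadditive** if, for all $q\le m$ and all $\mathbf x$,

$$\xi_m(\mathbf x)\le\sum_{i=1}^q\frac{|I_i|}{m}\,\xi_{|I_i|}(\mathbf x_{I_i}),\qquad I_i=\{i,i+q,i+2q,\dots\}\cap[m].\tag{2.1}$$

It is **symmetric** if each $\xi_m$ is invariant under permutations of its arguments. We put $a(n)=\sup_{l\ge n}P^l(\xi_l)$.

**Definition 2.** An algorithm is **subadditively PAC** if, for each target $f$ and each marginal $P$ occurring in $\tilde{\mathcal P}$, there is a subadditive family $\xi^{f,P}$ with the following properties.

1. Under every stationary law with marginal $P$, we have $\Pr\{d_P(f,h_m)>\epsilon\}\le\Pr\{\xi^{f,P}_m>\epsilon\}$ for all $m,\epsilon$.
2. $\sup_{f,P}P^m(\xi_m^{f,P})\to0$.

The assumption on the algorithm in [13, Theorem 2] is the special case in which $\xi$ depends on neither $f$ nor $P$.

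**Definition 3.** The family $\tilde{\mathcal P}$ has the **transfer property** if, for every set of pairs $(\tilde P,\xi)$ with $\tilde P\in\tilde{\mathcal P}$ and $\xi$ subadditive,

$$\sup_{(\tilde P,\xi)}P^m(\xi_m)\to0\quad\Longrightarrow\quad\sup_{(\tilde P,\xi)}E\,\xi_m(\mathcal X_1,\dots,\mathcal X_m)\to0 .$$

The **symmetric transfer property** is the same statement for symmetric $\xi$.

**Lemma 1.** *If $\tilde{\mathcal P}$ has the transfer property, then every subadditively PAC algorithm is PAC for $\tilde{\mathcal P}$. The converse holds whenever the laws in $\tilde{\mathcal P}$ have a common marginal, and in particular for a single process.*

**Proof:** Markov's inequality gives $\bar r(m,\epsilon)\le\epsilon^{-1}\sup E\xi_m^{f,P}$, which proves the first claim.

Suppose transfer fails. Then there are pairs $(\tilde P_j,\xi^{(j)})$ and integers $m_j\to\infty$ such that $\sup_jP^m(\xi_m^{(j)})\to0$, while $\xi^{(j)}_{m_j}$ has mean at least some $c>0$ under $\tilde P_j$. Let $\mathcal F$ consist of the constant functions. On seeing the label $y=1/(j+1)$, $j\ge1$, let the algorithm return the constant $y+\xi_m^{(j)}(\mathbf x)/2$. On seeing any other label $y$, let it return $y$. This algorithm is subadditively PAC, but it is not PAC for $\tilde{\mathcal P}$. ∎

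### 2.2 Nonsingularity and Gowers Uniformity

Let $J_k$ be the joint law of the pair $((\mathcal X_t)_{t\le-k},\mathcal X_0)$, and let $\Pi_k$ be the product of its two marginals.

**Definition 4.** For $k\ge1$ and $K\ge1$ put

$$\kappa(k,K)=\sup_C\,[J_k(C)-K\,\Pi_k(C)].$$

The family $\tilde{\mathcal P}$ is **nonsingular** if $\inf_{k,K}\sup_{\tilde P}\kappa(k,K)=0$.

Recall that $\beta(k)$ is the total variation distance between the joint law of $(\mathcal X_t)_{t\le-k}$ and $(\mathcal X_t)_{t\ge0}$ and the product of their laws. Restricting the supremum to product sets gives $\alpha(k)\le\beta(k)$. Since $\kappa(k,1)\le\beta(k)$, a uniformly β-mixing family is nonsingular.

**Lemma 2.** *Suppose the times $t_1,\dots,t_M$ are at least $k$ apart. On an enlarged probability space there are variables $W_i$ with $\Pr\{W_i\ne\mathcal X_{t_i}\}\le\kappa(k,K)$ whose joint law is at most $(K+1)^MP^M$.*

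**Proof:** The measure $J_k\wedge K\Pi_k$ has mass $1-\kappa(k,K)$. Let $w\le1$ be its density with respect to $J_k$. Using fresh randomness for each $i$, set $W_i=\mathcal X_{t_i}$ with probability $w((\mathcal X_t)_{t\le t_i-k},\mathcal X_{t_i})$, and otherwise draw $W_i$ from $P$. Conditionally on the process up to time $t_i-k$ and on the randomness used at earlier times, $W_i$ falls in any set $B$ with probability at most $KP(B)+P(B)$. Multiplying these bounds in order of time gives the claim for product sets, and hence for all measurable sets. ∎

Next we recall the Gowers box norm. For a finite set $I$ and $G:I^s\to\mathbb R$, let

$$\|G\|_{\square}^{2^s}=\operatorname*{avg}_{a^0,a^1\in I^s}\ \prod_{\omega\in\{0,1\}^s}G(a^\omega),\qquad a^\omega=(a_1^{\omega_1},\dots,a_s^{\omega_s}).$$

A **cylinder product** is a function $u=u_1\cdots u_s$, where $|u_i|\le1$ and $u_i$ does not depend on the $i$-th coordinate. We use two standard facts [10, Appendix B]: $\|\cdot\|_\square$ is a seminorm, and $|\operatorname{avg}Gu|\le\|G\|_\square$ for every cylinder product $u$.

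If $s\ge2$, a cylinder product on a product subset of $I^s$ remains one when extended by zero. So, for sets $I_i\subseteq I$ with $|I_i|=|I|/c$,

$$\Big|\operatorname*{avg}_{I_1\times\dots\times I_s}Gu\Big|\le c^s\|G\|_\square.\tag{2.2}$$

Write $\Sigma a=a_1+\dots+a_s$ and $\varphi_B=1_B-P(B)$.

**Definition 5.** For bounded measurable $\varphi:X\to\mathbb R$, define the seminorm

$$\gamma_s(\varphi,m)=\Big(\operatorname*{avg}_{a^0,a^1\in[m]^s}E\prod_{\omega\in\{0,1\}^s}\varphi(\mathcal X_{\Sigma a^\omega})\Big)^{1/2^s},$$

and put $\gamma_s(m)=\sup_B\gamma_s(\varphi_B,m)$. The family $\tilde{\mathcal P}$ is **uniform of order $s$** if $\gamma_s(m)\to0$ uniformly. It is **Gowers-uniform** if it is uniform of every order.

Thus $\gamma_s(\varphi,m)$ is the $L^{2^s}$ norm of the random variable $\|a\mapsto\varphi(\mathcal X_{\Sigma a})\|_\square$. In particular, $\gamma_1(\varphi_B,m)$ is the standard deviation of the empirical frequency of $B$.

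**Lemma 3.** *If $|\varphi|\le1$, then for every $k\ge1$,*

$$\gamma_s(\varphi,m)^{2^s}\le\frac{2sk}m+E\big|E(\varphi(\mathcal X_0)\mid\mathcal X_t,\ t\le-k)\big|.$$

*In particular, $\gamma_s(m)^{2^s}\le2sk/m+2\alpha(k)$.*

**Proof:** Outside a fraction $2sk/m$ of the pairs $(a^0,a^1)$, we have $|a_i^0-a_i^1|\ge k$ for all $i$. For such a pair, the largest of the times $\Sigma a^\omega$ exceeds all the others by at least $k$. Conditioning on the process up to $k$ steps before that time gives the first bound. For $\varphi=\varphi_B$, splitting according to the sign of the conditional expectation bounds its $L^1$ norm by $2\alpha(k)$. ∎

## 3 Behaviour of Learning Algorithms without Beta-Mixing

### 3.1 A Criterion for Arbitrary Stationary Inputs

Call a partition of $[m]$ **arithmetic** if it is obtained from the one-block partition by repeatedly splitting a block as in (2.1), the elements of the block being numbered in increasing order. A **rule** assigns a random arithmetic partition to each $\mathbf x\in X^m$, measurably.

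Apply a rule to $(\mathcal X_1,\dots,\mathcal X_m)$, choose a block $I$ with probability $|I|/m$, and let $Y=\mathcal X_I$. This is a random word in the disjoint union of $X^1,\dots,X^m$. For $n\le m$ define

$$\Delta(m,n)=\inf\Big\|\operatorname{Law}(Y)-\sum_{l=n}^m\lambda_lP^l\Big\|,$$

where the infimum is over all rules and all probability vectors $\lambda$.

**Theorem 1.** *A family of stationary laws has the transfer property if and only if, for each $n$, $\Delta(m,n)\to0$ uniformly as $m\to\infty$.*

**Proof:** Iterating (2.1) gives $E\xi_m\le E\xi(Y)$ for every rule. Hence $E\xi_m\le a(n)+\Delta(m,n)$, which proves sufficiency.

For necessity, fix $\tilde P,m,n$. The signed measures $\operatorname{Law}(Y)-\sum\lambda_lP^l$ form a convex set. They have total mass zero, and they have densities with respect to the finite measure $\sum_{I}\operatorname{Law}(\mathcal X_I)+\sum_{l\le m} P^l$. This convex set lies at $L^1$ distance $2\Delta(m,n)$ from the origin. By the Hahn–Banach theorem, there is a measurable function $g$ from words to $[0,1]$ such that, for every rule,

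$$Eg(Y)\ge c_0+\Delta(m,n),\qquad c_0:=\max_{n\le l\le m}P^l(g).$$

Set $g=0$ on words longer than $m$. For every $l$ define

$$\xi_l(\mathbf x)=\Big(\min_\pi\sum_{I\in\pi}\frac{|I|}l\,g(\mathbf x_I)-c_0\Big)^+,$$

where $\pi$ ranges over the arithmetic partitions of $[l]$. Arithmetic partitions of the residue classes combine into an arithmetic partition of $[l]$, and $y\mapsto(y-c_0)^+$ is convex and nondecreasing. Therefore $\xi$ is subadditive. Taking the rule that selects a minimizing partition shows that $E\xi_m\ge\Delta(m,n)$.

For $l\ge n$, split $[l]$ modulo $q=\lfloor l/n\rfloor$. Each class has at least $n$ elements and weight at most $2/q$. Under $P^l$ the classes are independent, so the weighted sum of the values of $g$ has mean at most $c_0$ and variance at most $1/(2q)$. Thus $P^l(\xi_l)\le\lfloor l/n\rfloor^{-1/2}$, whatever $\tilde P$ and $m$ are. The transfer property, applied to all the pairs so constructed for a fixed $n$, now forces $\Delta(m,n)\to0$ uniformly. ∎

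This criterion is exact but hard to check, because it involves total variation distances on product spaces. We now remove them.

### 3.2 Learning with Nonsingular Inputs

Define

$$b_l(q)=\|\operatorname{Law}(\mathcal X_q,\mathcal X_{2q},\dots,\mathcal X_{lq})-P^l\|,\qquad\bar b_l(m)=\operatorname*{avg}_{q\in[m]}b_l(q).$$

For integers $l\ge2$, $R\ge1$, $k\ge1$ and a real number $K\ge1$, put

$$N=Rl^{R-1},\qquad L=2^{l4^N},\qquad\delta_m=2l\kappa(k,K)+2\sqrt{\frac{l\ln(K+1)}R}+\frac{2kl^{2R}}m.\tag{3.1}$$

The following is the main result.

**Theorem 2.** *For a nonsingular family $\tilde{\mathcal P}$, the following statements are equivalent.*

*(a) $\tilde{\mathcal P}$ has the transfer property.*

*(b) $\tilde{\mathcal P}$ is Gowers-uniform.*

*(c) For each $l$, $\bar b_l(m)\to0$ uniformly.*

*When they hold, every subadditively PAC algorithm is PAC for $\tilde{\mathcal P}$. If the laws have a common marginal, this last statement is equivalent to the other three.*

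*Moreover, for every stationary law, every subadditive $\xi$, and all positive integers $n,H$,*

$$E\xi_m\le a(n)+2n(n+1)\,\bar b_{n+1}(m)\qquad\text{if }m\ge2n(n+1),\tag{3.2}$$

$$\bar b_l(m)\le\delta_m+lL^l\Big(l^l\gamma_l(lH)+\frac{lH}m\Big).\tag{3.3}$$

**Remarks:**

1. A uniformly β-mixing family is nonsingular, and it is Gowers-uniform by Lemma 3. So the convergence statement of [13, Theorem 2] is a special case.
2. A union bound over the classes in (2.1) gives, with $n=\lfloor m/q\rfloor$,
$$\tilde P\{\xi_m>\epsilon\}\le q\,b_{n+1}(q)+q\max_{l\in\{n,n+1\}}P^l\{\xi_l>\epsilon\}.$$
Since $b_{n+1}(q)\le n\beta(q)$ by [13, Lemma 1], this contains the rate estimate of that theorem.
3. The constant $L$ is enormous. The point of (3.3) is that it is the same for every input space and every process.

The proof uses three lemmas. The first shows that dependence along progressions can be seen through a finite partition of bounded size. If $\mathcal B$ is a finite measurable partition of $X$, let $\|\cdot\|_{\mathcal B}$ denote total variation restricted to unions of products of its cells. Case (ii) of the lemma is needed in Section 3.3.

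**Lemma 4.** *Fix a stationary law, an integer $m$, and the parameters in (3.1). For $q\in[m]$, let $\mu_q$ be either*

*(i) the law of $(\mathcal X_q,\dots,\mathcal X_{lq})$, or*

*(ii) the law $\nu$ of the process observed at $l$ independent uniform times in $[m]$, the same for all $q$.*

*Then there is a partition $\mathcal B$ with at most $L$ cells such that*

$$\operatorname*{avg}_q\|\mu_q-P^l\|\le\operatorname*{avg}_q\|\mu_q-P^l\|_{\mathcal B}+\delta_m.$$

**Proof:** *Step 1: choice of the partition.* Choose indicator functions $g_q$ with $\mu_q(g_q)-P^l(g_q)=\|\mu_q-P^l\|$. Given $\mathcal B$, let $g_q'$ be the conditional expectation of $g_q$ under $P^l$ with respect to $\mathcal B^l$, taken to be zero on null cells. Put $g_q''=g_q-g_q'$, so that $|g_q''|\le1$ and $P^l(g_q'')=0$. We claim that some $\mathcal B$ with at most $L$ cells satisfies

$$\operatorname*{avg}_q\Big|\int g_q''(\mathbf z)\prod_{j=1}^lu_j(z_j)\,dP^l(\mathbf z)\Big|\le2^{-N}\quad\text{whenever }|u_1|,\dots,|u_l|\le1.\tag{3.4}$$

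Start with the trivial partition. If (3.4) fails, it fails for some $\pm1$-valued $u_j$. Indeed, the left side is convex in each $u_j$, and $u_j$ is the average of $\operatorname{sign}(u_j-y)$ over $y\in[-1,1]$. Refine $\mathcal B$ by the $l$ sets $\{u_j=1\}$. The product of the $u_j$ is measurable for the refined product partition, so the integral in (3.4) is bounded by the $L^2(P^l)$ norm of the change in $g_q'$. By Pythagoras' theorem and Jensen's inequality, $\operatorname{avg}_qP^l((g_q')^2)$ increases by more than $4^{-N}$. This quantity lies in $[0,1]$, so at most $4^N$ refinements occur. Each multiplies the number of cells by at most $2^l$, which proves the claim.

Since $\|\mu_q-P^l\|\le\|\mu_q-P^l\|_{\mathcal B}+\mu_q(g_q'')$, it remains to show that $\operatorname{avg}_q\mu_q(g_q'')\le\delta_m$.

*Step 2: a grid of times.* The grid $V=[l]^R$ has $M=l^R$ points and $N$ axis-parallel lines. Let $Q=(q_1,\dots,q_R)$ be uniform on $[m]^R$ and independent of the process. For $\mathbf z\in X^V$ put

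$$S_Q(\mathbf z)=\sum_{i=1}^R\ \sum_{\text{lines }\Lambda\text{ in direction }i}g''_{q_i}(\mathbf z_\Lambda).$$

In case (i), attach to $v\in V$ the time $\tau_v=\sum_iv_iq_i$. In case (ii), let the $\tau_v$ be uniform on $[m]$, independent of each other and of everything else. In either case, given $Q$, the observations along a line in direction $i$ have law $\mu_{q_i}$. Hence

$$E\,S_Q(\mathcal X_\tau)=N\operatorname*{avg}_q\mu_q(g_q'').\tag{3.5}$$

For $v\ne v'$, the probability that $|\tau_v-\tau_{v'}|<k$ is at most $2k/m$. So all the times are $k$ apart, except with probability $kM^2/m$.

*Step 3: an exponential moment under independence.* Let $Z$ have law $P^V$ and be independent of $Q$. Consider the product of the terms of $S_Q(Z)$ over a nonempty set of lines. Choose one line $\Lambda$ of the set, say in direction $i$. Condition on $Z$ outside $\Lambda$ and on all $q_j$ with $j\ne i$.

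The other lines in direction $i$ are disjoint from $\Lambda$. They contribute a factor bounded by one that depends only on $q_i$. The lines in the remaining directions do not involve $q_i$, and each meets $\Lambda$ in at most one point. They contribute a factor $\prod_ju_j(z_j)$, where $\mathbf z=Z_\Lambda$ and the $u_j$ are bounded by one and do not depend on $q_i$. By (3.4), the whole product has expectation at most $2^{-N}$ in absolute value.

For $|y|\le1$ and $\lambda>0$ we have $e^{\lambda y}\le(\cosh\lambda)(1+y\tanh\lambda)$. Multiplying over the $N$ lines and expanding gives

$$E\,e^{\lambda S_Q(Z)}\le(\cosh\lambda)^N(1+2^N2^{-N})\le2e^{N\lambda^2/2}.$$

*Step 4: change of measure.* Given $Q$ and $\tau$, construct $(W_v)_{v\in V}$ by Lemma 2 if the times are $k$ apart, and take $W=Z$ otherwise. The law of $(Q,W)$ is at most $(K+1)^M$ times that of $(Q,Z)$. Jensen's inequality gives

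$$\lambda\,E\,S_Q(W)\le M\ln(K+1)+\ln2+N\lambda^2/2\le2M\ln(K+1)+N\lambda^2/2 .$$

Since $M/N=l/R$, optimizing in $\lambda$ yields $E\,S_Q(W)/N\le2\sqrt{l\ln(K+1)/R}$.

On any given line, $W$ differs from $\mathcal X_\tau$ with probability at most $l\kappa(k,K)+kM^2/m$, and the corresponding term then changes by at most $2$. Together with (3.5), this completes the proof. ∎

The second lemma is a generalized von Neumann inequality, in the manner of [8, 9].

**Lemma 5.** *For $l\ge2$ and measurable sets $B_1,\dots,B_l$,*

$$\operatorname*{avg}_{q\in[m]}\Big|\tilde P\{\mathcal X_{jq}\in B_j\text{ for all }j\}-\prod_jP(B_j)\Big|\le l\Big(l^l\gamma_l(lH)+\frac{lH}m\Big).$$

**Proof:** Replace the indicators by their means one at a time, beginning with the last. By stationarity, the difference is a sum of at most $l$ terms of the form

$$c(q)=E\Big[\varphi_B(\mathcal X_0)\prod_{i=1}^{l-1}u_i(\mathcal X_{-iq})\Big],$$

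where $|u_i|\le1$, and neither $B$ nor the $u_i$ depend on $q$.

For $a\in[H]^l$ put $A=a_1+\dots+a_{l-1}$. Replacing $q$ by $q+A$ changes $\operatorname{avg}_q|c(q)|$ by at most $lH/m$. Let $y_i=ia_i$ for $i<l$, and $y_l=a_l$. Shifting time by $\Sigma y$ gives

$$|c(q+A)|=E\Big[\varphi_B(\mathcal X_{\Sigma y})\,\operatorname{sign}c(q+A)\prod_{i<l}u_i(\mathcal X_{\Sigma y-iA-iq})\Big].$$

The sign does not depend on $y_l$, and $\Sigma y-iA$ does not depend on $y_i$. So for fixed $q$ and a fixed sample path, $\varphi_B(\mathcal X_{\Sigma y})$ is multiplied by a cylinder product. Each $y_i$ ranges over an $H$-element subset of $[lH]$. Averaging over $a$ and applying (2.2) inside the expectation gives the bound $l^l\gamma_l(lH)$. ∎

The third lemma provides a subadditive family that detects any failure of uniformity.

**Lemma 6.** *For every $s\ge2$, $P$ and $B$ there is a subadditive family $\xi$ such that, under every stationary law with marginal $P$ and for all $m,H$,*

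$$E\xi_m\le\gamma_s(\varphi_B,H)+\frac{2sH}m,\qquad\gamma_s(\varphi_B,H)^{2^s}\le s^s(E\xi_{sH})^{1/2^s}.\tag{3.6}$$

**Proof:** Let $\mathcal D$ be the set of sequences $\psi:\mathbb Z\to[-1,1]$ for which $a\mapsto\psi(\Sigma a)$ is a finite convex combination of cylinder products on $\mathbb Z^s$. Define

$$\xi_m(\mathbf x)=\sup_{\psi\in\mathcal D}\Big|\operatorname*{avg}_{t\in[m]}\varphi_B(x_t)\psi(t)\Big|.$$

This depends only on the bits $1_B(x_t)$, so it is measurable. If $\psi\in\mathcal D$, then so is $t\mapsto\psi(i+qt)$ for all integers $i,q$: substitute $i+qa_1$ for $a_1$, and $qa_j$ for each other $a_j$. The triangle inequality therefore gives (2.1).

Shifting $t$ by $\Sigma a$, where $a\in[H]^s$, changes the average of $\varphi_B(\mathcal X_t)\psi(t)$ by at most $2sH/m$. Average over $a$ and apply the box norm inequality for each $t$. This gives

$$\xi_m\le\operatorname*{avg}_{t\in[m]}\big\|a\mapsto\varphi_B(\mathcal X_{t+\Sigma a})\big\|_\square+2sH/m,$$

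and the first bound follows on taking expectations.

For the second bound, let $m=sH$. Let $F:\mathbb Z\to[-1,1]$ be the $m$-periodic sequence that equals $\varphi_B(\mathcal X_t)$ on $[m]$, and put $G(a)=F(\Sigma a)$. Consider the dual function

$$D(t)=\operatorname*{avg}_{h\in[m]^s}\prod_{\omega\ne0}F(t+\omega\cdot h).$$

By periodicity we may replace $h$ by $h-a$, so that

$$D(\Sigma a)=\operatorname*{avg}_h\prod_{\omega\ne0}F\Big(\sum_{i:\,\omega_i=0}a_i+\omega\cdot h\Big).$$

Every factor omits some $a_i$, and hence $D\in\mathcal D$. The substitution $t=\Sigma a^0$, $h=a^1-a^0$ modulo $m$ now gives

$$\|G\|_{\square([m]^s)}^{2^s}=\operatorname*{avg}_{t\in[m]}F(t)D(t)\le\xi_m .$$

On $[H]^s$ we have $G(a)=\varphi_B(\mathcal X_{\Sigma a})$. For fixed $a^1$, the product $\prod_{\omega\ne0}G(a^\omega)$ is a cylinder product in $a^0$. Thus (2.2) yields

$$\|G\|_{\square([H]^s)}^{2^s}\le s^s\|G\|_{\square([m]^s)}\le s^s\xi_m^{1/2^s}.$$

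Take expectations and use Jensen's inequality. ∎

**Proof of Theorem 2:** *(c) implies (a).* If $m/(n+1)<q\le m/n$, then each residue class modulo $q$ in $[m]$ has $n$ or $n+1$ elements. By (2.1) and stationarity,

$$E\xi_m\le a(n)+b_{n+1}(q).\tag{3.7}$$

When $m\ge2n(n+1)$, there are at least $m/(2n(n+1))$ such integers $q$. Averaging over them gives (3.2). Now let $m\to\infty$, and then $n\to\infty$.

*(a) implies (b).* For $s=1$, apply the transfer property to the families $\xi_m=|\operatorname{avg}_t\varphi_B(x_t)|$. These satisfy $P^m(\xi_m)\le m^{-1/2}$ and $\gamma_1(\varphi_B,m)^2\le E\xi_m$.

For $s\ge2$, use the families of Lemma 6. For i.i.d. inputs, Lemma 3 and the first bound in (3.6) give

$$P^m(\xi_m)\le(2s/H)^{1/2^s}+2sH/m.$$

With $H=\lfloor\sqrt m\rfloor$, this tends to zero at a rate independent of $P$ and $B$. By (a), $E\xi_m\to0$ uniformly in $\tilde P$ and $B$. The second bound in (3.6) then gives (b).

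*(b) implies (c).* Apply Lemma 4(i), and sum the bound of Lemma 5 over the at most $L^l$ cells of $\mathcal B^l$. This proves (3.3). Its right side can be made uniformly small by choosing, in this order, $k$ and $K$ by nonsingularity, then $R$, then $H$ by (b), and finally $m$.

The statements about algorithms follow from Lemma 1. ∎

Nonsingularity was used only to show that (b) implies (c). For a single process, it also allows the supremum over $B$ to be dropped.

**Lemma 7.** *Suppose a single process is nonsingular, and $\gamma_s(\varphi_B,m)\to0$ for each $B$. Then $\gamma_s(m)\to0$.*

**Proof:** Given $\eta>0$, choose $k,K$ with $\kappa(k,K)\le\eta$. Let $p$ be the density of $J_k\wedge K\Pi_k$ with respect to $\Pi_k$. Approximate $p$ to within $\eta$ in $L^1(\Pi_k)$ by a finite linear combination $p'$ of indicators of product sets. As a function of $\mathcal X_0$, $p'$ is measurable for some finite partition $\mathcal B$ of $X$.

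For any $B$, let $\varphi=1_B-\sum_{C\in\mathcal B}P(B\mid C)1_C$, with $P(B\mid C)=0$ for null cells. If $|Y|\le1$ is a function of $(\mathcal X_t)_{t\le-k}$, then $\int Y\varphi\,p'\,d\Pi_k=0$, and so $|E\,Y\varphi(\mathcal X_0)|\le2\eta$. Lemma 3 gives $\gamma_s(\varphi,m)^{2^s}\le2sk/m+2\eta$. Since $\varphi_B=\varphi+\sum_CP(B\mid C)\varphi_C$, we obtain

$$\gamma_s(m)\le(2sk/m+2\eta)^{1/2^s}+\sum_{C\in\mathcal B}\gamma_s(\varphi_C,m).$$

Let $m\to\infty$, and then $\eta\to0$. ∎

**Corollary 1.** *(i) For a nonsingular, uniformly α-mixing family, every subadditively PAC algorithm is PAC.*

*(ii) For a single nonsingular process, every subadditively PAC algorithm is PAC if and only if $\gamma_s(\varphi_B,m)\to0$ for each $s$ and each $B$. This holds whenever the process is weakly mixing.*

**Proof:** Part (i) follows from Lemma 3 and Theorem 2. The equivalence in (ii) follows from Lemma 7 and Theorem 2.

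Furstenberg's theorem on weak mixing [7, Section 3] states that a weakly mixing transformation $T$ with invariant probability $\mu$ satisfies

$$\operatorname*{avg}_{q\in[m]}\Big|\mu\Big(\bigcap_{j=1}^lT^{-jq}A_j\Big)-\prod_{j=1}^l\mu(A_j)\Big|\to0$$

for all measurable $A_1,\dots,A_l$. Thus, for each $B$, the binary process $1_B(\mathcal X_t)$ satisfies (c). It therefore satisfies (b), which says that $\gamma_s(\varphi_B,m)\to0$ for every $s$. ∎

When the condition in (ii) fails, it fails for one pair $(s,B)$. The algorithm of Lemma 1 can then use the same family $\xi$ for all targets. So (ii) is also exact for the narrower class of algorithms defined in [13].

### 3.3 Applications to Symmetric Bounds and Consistent Algorithms

**Theorem 3.** *A nonsingular family has the symmetric transfer property if and only if it is uniform of order one. In particular, every nonsingular ergodic process has this property.*

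**Proof:** The family $|\operatorname{avg}_t\varphi_B(x_t)|$ is symmetric, so necessity follows as in Theorem 2.

For sufficiency, let $l=n+1$ and $m\ge n^2$. Permute the sample uniformly at random, and apply (2.1) with $q=\lfloor m/n\rfloor$. Each class consists of $n$ or $n+1$ observations drawn without replacement. Drawing with replacement changes their law by at most $l^2/m$. Hence $E\xi_m\le a(n)+l^2/m+\|\nu-P^l\|$, with $\nu$ as in Lemma 4(ii).

If $\hat P$ is the empirical measure of the sample, then $\nu=E\hat P^l$. For the partition given by Lemma 4, it follows that $\|\nu-P^l\|_{\mathcal B}\le lE\|\hat P-P\|_{\mathcal B}\le lL\gamma_1(m)$. Therefore

$$E\xi_m\le a(n)+l^2/m+\delta_m+lL\gamma_1(m).$$

Choose $n$, then $k$ and $K$, then $R$, and let $m\to\infty$. The last assertion follows from the mean ergodic theorem and Lemma 7. ∎

The error of every consistent algorithm is bounded by

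$$w_m^{f,P}(\mathbf x)=\sup\{d_P(f,g):g\in\mathcal F,\ g(x_t)=f(x_t)\text{ for all }t\in[m]\},$$

which we assume to be measurable. Consistent learnability is equivalent to the convergence of its mean to zero, uniformly in the target and the law [13, Lemma 3]. This family is symmetric. It is also subadditive, because deleting observations cannot decrease it. Theorem 3 thus gives the following extension of the convergence statement in [13, Theorem 3].

**Corollary 2.** *Suppose $\mathcal F$ is consistently learnable with i.i.d. inputs having the marginals of $\tilde{\mathcal P}$. If $\tilde{\mathcal P}$ is nonsingular and uniform of order one, then $\mathcal F$ is consistently learnable for $\tilde{\mathcal P}$.*

## 4 Uniformity Properties of Some Input Sequences

We begin with a simple test for nonsingularity.

**Theorem 4.** *Suppose the conditional law of $\mathcal X_0$ given $(\mathcal X_t)_{t<0}$ has a jointly measurable density $p$ with respect to a fixed σ-finite measure $\lambda$. Then the process is nonsingular. If $p\le D$, then for every measurable $A\subseteq X$,*

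$$\kappa(1,K)\le P(X\setminus A)+D\lambda(A)/K.$$

**Proof:** The marginal $P$ has density $\pi=Ep$, and $\kappa(1,K)=E\int(p-K\pi)^+d\lambda$. By dominated convergence this tends to $P\{\pi=0\}=0$ as $K\to\infty$. If $p\le D$, it is at most $P\{\pi<D/K\}$, which gives the stated bound. ∎

So the family of *all* stationary laws on a given finite alphabet is nonsingular. The theorem also applies to every stationary process in $\mathbb R^d$ of the form

$$\mathcal X_t=S_t+e_t,\tag{4.1}$$

where $e_t$ has a density and is independent of $(S_t,\mathcal X_{t-1},\mathcal X_{t-2},\dots)$. A family of such processes is nonsingular if the noise densities have a common bound and the marginals are tight.

**Example 1 (correlations need not decay).** Take a weakly mixing transformation that is not mixing [4]. Recording the visits to a suitable set gives a weakly mixing binary process $S_t$ with $\operatorname{Cov}(S_0,S_t)\not\to0$. Add independent i.i.d. Gaussian noise as in (4.1). The result is weakly mixing and nonsingular, so Corollary 1 applies. However, the covariance of $1\{\mathcal X_0>0\}$ and $1\{\mathcal X_t>0\}$, for $t\ne0$, is a fixed positive multiple of $\operatorname{Cov}(S_0,S_t)$. The process is therefore not even α-mixing.

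**Example 2 (long memory).** Let $\mathcal X_t=e_t+\sum_{j\ge1}c_je_{t-j}$, where $\sum c_j^2<\infty$ and the $e_t$ are i.i.d. and centred, with finite variance and a density. This is a factor of an i.i.d. sequence, and so it is weakly mixing. Corollary 1 applies with no further condition on the $c_j$.

For Gaussian inputs, (3.7) gives a usable rate. Suppose the correlations satisfy $|\rho(j)|\le j^{-\theta}$, where $0<\theta<1/2$. Let $\Gamma$ be the correlation matrix of $n+1$ observations spaced $q$ apart, and let $z$ be the Frobenius norm of $\Gamma-I$. Then $z^2\le2n\sum_{j\le n}\rho(jq)^2$. If $z\le1/2$, the relative entropy $-\frac12\ln\det\Gamma$ is at most $z^2/2$. Pinsker's inequality gives $b_{n+1}(q)\le2z$, and this bound is trivial if $z>1/2$. Taking $q=\lfloor m/n\rfloor$ yields

$$E\xi_m\le a(n)+C_\theta\,n\,m^{-\theta},\qquad m\ge n(n+1).$$

**Example 3 (no finite number of orders suffices).** Fix $s\ge1$. Let $p(t)=\theta_0+\theta_1t+\dots+\theta_st^s$, with independent coefficients uniform modulo one. Given $p$, let the $\mathcal X_t\in\{-1,1\}$ be independent with means $\cos2\pi p(t)$. This process is stationary and nonsingular. For distinct times $t_1,\dots,t_M$, expanding the cosines gives

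$$E\prod_i\mathcal X_{t_i}=2^{-M}\,\#\Big\{\sigma\in\{-1,1\}^M:\sum_i\sigma_it_i^j=0\text{ for }0\le j\le s\Big\}.$$

By stationarity, the times in Definition 5 may be taken to be $\omega\cdot h$, where $h=a^1-a^0$. They are distinct except with probability $O(1/m)$.

For a cube of dimension $j\le s$ and any signs, the polynomial $\sum_\omega\sigma_\omega(\omega\cdot h)^j$ is nonzero, since the coefficient of $h_1\cdots h_j$ is $\pm j!$. It vanishes with probability $O(1/m)$, and so $\gamma_j(m)\to0$. In dimension $s+1$, the signs $\sigma_\omega=(-1)^{\omega_1+\dots+\omega_{s+1}}$ always solve the equations, and so $\gamma_{s+1}(m)\not\to0$. This process therefore has the symmetric transfer property, but not the transfer property.

**Example 4 (nonsingularity cannot be dropped).** For $t\in\mathbb Z$ and $q\ge1$, take independent triples $(U_{t,q},V_{t,q},W_{t,q})$, each uniformly distributed on the solutions of $u+v+w=0$ in $(\mathbb R/\mathbb Z)^3$. Put

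$$\mathcal X_t=(U_{t,q},V_{t-q,q},W_{t-2q,q})_{q\ge1}.$$

On any set of times containing no three-term progression, the observations are i.i.d. A coincidence or a progression among the times $\omega\cdot h$ imposes a nontrivial linear relation on $h$, and so has probability $O(1/m)$. Hence the process is Gowers-uniform.

Write $u_q,v_q,w_q$ for the coordinate maps on $X$. Let $\xi_m(\mathbf x)=1$ if there is a $q$ such that

$$u_{jq}(x_t)+v_{jq}(x_{t+j})+w_{jq}(x_{t+2j})=0\quad\text{for all }t,j\ge1\text{ with }t+2j\le m,$$

and let $\xi_m(\mathbf x)=0$ otherwise. The property passes to residue classes, so $\xi$ is subadditive. For $m\ge3$ we have $P^m(\xi_m)=0$, whereas $E\xi_m=1$.

## 5 Comparison with Earlier Work

The closest result is [13, Theorem 2], from which the notion of subadditivity and the blocking step (3.7) are taken. For uniform convergence of empirical means, transfer under β-mixing is due to Nobel and Dembo [16], with rates in [20, 14]. Peligrad [17] proved an analogue under a modified mixing condition. These are sufficient conditions, and they require the remote past to be forgotten. Theorems 1 and 2 give conditions that are also necessary, and Example 1 shows that forgetting is not required.

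Other results weaken the dependence assumption by restricting the learning problem. Vidyasagar [19] treats α-mixing inputs for minimum empirical risk learning under a fixed distribution. Adams and Nobel [1] treat all ergodic inputs for countable VC classes, one process at a time. Our results concern every subadditive bound and hold uniformly over families of processes. They do not contain [1] or [19], which allow singular inputs. Nor do they improve the rates known for particular problems, such as least squares with mixing data [21] or VC classes under Dobrushin's condition [5, 22].

Bounded conditional densities are the basic assumption of smoothed online learning [11], and Definition 4 relaxes an assumption of that kind. Van Handel [18] characterized weak mixing through a different problem, that of pathwise optimal decisions.

Several tools are borrowed. The uniformity norms are due to Gowers [8], and their ergodic counterparts to Host and Kra [12]. The dual function in Lemma 6 is that of Green and Tao [9]. In Lemma 4, Step 1 is a simultaneous form of the weak regularity lemma of Frieze and Kannan [6]. Step 3 combines the fact that weak regularity controls linear hypergraphs [15] with the exponential estimate for multiplicative systems [3]. To our knowledge, the resulting reduction of total variation to a finite alphabet is new, as is the equivalence between subadditive transfer and Gowers uniformity.

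## 6 Conclusions and Open Problems

We have identified the stationary inputs for which subadditive i.i.d. guarantees remain valid. Among nonsingular inputs, they are exactly the Gowers-uniform ones. If the error bound ignores the order of the sample, only uniformity of order one is needed.

Two questions remain. The first is whether the triply exponential dependence of $L$ on $R$ can be reduced, so that (3.3) gives practical sample sizes. The second is whether, for singular inputs, the criterion of Theorem 1 has an equivalent form that is easier to check. Example 4 shows that Gowers uniformity alone is not such a form.
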